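# Lower Bounds for Decomposition Algorithms for Optimal Control of a Class of Hybrid Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The forward algorithms of Cho, Cassandras and Pepyne find the optimal controls of a single-stage hybrid system with $N$ jobs by solving $N$ convex subproblems, of total dimension up to $N(N+1)/2$. We determine how far this can be improved by exact deterministic algorithms that learn the strictly convex costs only through such subproblems. Arrival times are known and distinct. When quality costs decrease with service time, both figures are optimal among forward algorithms. A two-pass algorithm, however, needs only as many subproblems as there are busy periods, which is optimal on every instance. Its total dimension is at most $2N-1$, which is optimal in the worst case. When quality costs need not decrease, every forward algorithm must solve all $N(N+1)/2$ subproblems on some instance, although $O(N\alpha(N))$ suffice in another order, where $\alpha$ is the inverse Ackermann function. For these costs we also find the order of the optimal total dimension and the exact maximum number of optimal controls.

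**Key words** : Hybrid system, optimal control, decomposition, lower bounds

## 1 Introduction

A manufacturing workcenter is a hybrid system. The physical state of a job obeys *time-driven* dynamics while the job is in service, and its starting and completion times obey *event-driven* queueing dynamics. Longer service improves the job but delays those behind it. The resulting optimal control problem was formulated and analyzed in [1, 2].

Algorithms for this problem divide the optimal sample path into *busy periods* and solve a smooth convex subproblem for each candidate period. They are compared by the number of subproblems they solve. Enumeration involves $2^{N-1}$ partitions of the $N$ jobs. The backward algorithm of Wardi, Cassandras and Pepyne [3] needs at most $2N-1$ subproblems, and the forward algorithms of Cho, Cassandras and Pepyne [4] need $N$. Zhang and Cassandras [5] showed, under a modified condition on the costs, that some forward steps can be skipped for favorable arrival sequences. A different approach, developed for flow shops in [6], replaces the dynamics by inequalities and does not use these subproblems. We know of no published lower bound on their number.

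The forward algorithms also assume that the quality cost decreases with service time. This excludes a penalty for over-processing, and even a charge for machine time such as the second term of $1/u+Ku$.

In this paper, we determine what the forward order and the monotonicity assumption each contribute. Table 1 gives the optimal complexity of deterministic algorithms that access the costs only through subproblems, as defined in Section 2. Here $M$ is the number of busy periods on the optimal sample path. The upper bounds in the first row are those of [4].

Table 1: Optimal complexity (worst case unless stated otherwise)

| Quality costs | Order | Number of subproblems | Total dimension |
|---|---|---|---|
| decreasing | forward | $N$, even if $M=1$ | $N(N+1)/2$ |
| decreasing | any | $M$, on every instance | $2N-1$ |
| general | forward | $N(N+1)/2$ | $N(N+1)(N+2)/6$ |
| general | any | from $2N-1$ to $O(N\alpha(N))$ | $\Theta(N^2)$ |

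We prove two further sharp results. (i) Let quality costs decrease, and charge $\ell^\kappa$ for a subproblem with $\ell$ jobs, where $\kappa>1$. Then not knowing the busy periods in advance costs a worst-case factor of exactly 5. (ii) Without monotonicity, the uniqueness theorem of [2, 4] fails, and the largest possible number of optimal controls is $1,2,3,5,7,11,16,26,\dots$ for $N=1,2,3,\dots$.

Several of our tools are classical: indistinguishable instances [7], doubling and the constant 4 of online bidding [8], lattice exchange arguments [9], and matrix searching [10, 11], which was applied to lot sizing in [12]. The new ingredients are a rule that reads every idle period from a single subproblem, and the hard instances.

Section 2 describes the system and the algorithms considered. Section 3 derives three properties of optimal solutions. Section 4 presents the two-pass algorithm, and Section 5 gives the lower bounds for decreasing quality costs. Section 6 removes monotonicity, and Section 7 concludes.

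## 2 A Single-Stage Hybrid System and Its Subproblems

Jobs $C_1,\dots,C_N$ arrive at known times $0\le a_1<\dots<a_N$, and we set $a_{N+1}=\infty$. They are served in this order, without preemption or deliberate idling. As in [4], the control of $C_i$ is identified with its service time $u_i>0$, and the time-driven dynamics enter through a quality cost $\theta_i$. With $x_0=-\infty$, the problem is

$$\mathbf P:\quad \min_{u}\ J=\sum_{i=1}^N\{\theta_i(u_i)+\phi_i(x_i)\}\quad\text{subject to}\quad x_i=\max(x_{i-1},a_i)+u_i. \tag{1}$$

**Assumption 1** Each $\theta_i$ is continuously differentiable, strictly convex and bounded below on $(0,\infty)$, with $\theta_i(u)\to\infty$ as $u\to0^+$. Each $\phi_i$ is continuously differentiable and strictly convex, and attains its minimum.

**Assumption 2** Each $\theta_i$ is decreasing.

Instances satisfying Assumption 1 form the *general class*. Those satisfying both assumptions form the *monotone class*. The latter is the setting of [4], with the lower bound on $\theta_i$ added to ensure that all minima exist. Cutting a sample path after each job with $x_i<a_{i+1}$ gives its *busy periods*.

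For $k\le n$, the subproblem of [4] is

$$Q(k,n):\quad \min\sum_{i=k}^n\{\theta_i(u_i)+\phi_i(x_i)\},\qquad x_i=a_k+\sum_{j=k}^i u_j,\qquad x_i\ge a_{i+1}\ \ (k\le i<n). \tag{2}$$

Its optimal departure times are denoted by $x_i^*(k,n)$. Let $\bar Q(k,n)$ be the same problem with the added constraint $x_n\le a_{n+1}$, and let $W(k,n)$ be the minimal cost of $\bar Q(k,n)$. Both problems are feasible and strictly convex.

**Definition 1** A *call* $(k,n)$ returns the solutions of $Q(k,n)$ and $\bar Q(k,n)$, with the values and derivatives of $\theta_i,\phi_i$, $k\le i\le n$, at these solutions. Its *dimension* is $n-k+1$ and its *right end* is $n$.

Returning both solutions only strengthens the lower bounds. Each of our algorithms uses just one.

**Definition 2** An *algorithm* for a class is a deterministic procedure that knows the arrival times and learns about the costs only through calls. On every instance of the class, it outputs an optimal control after finitely many calls. It is *forward* if the right ends of its calls never decrease.

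Forward Algorithms I and II of [4] are forward in this sense. They rest on the following fact [4, Lemma 1 and Theorem 1].

**(F)** In the monotone class, a busy period of the optimal sample path that starts with $C_k$ ends with the first $C_n$ for which $x_n^*(k,n)<a_{n+1}$. Its controls solve $Q(k,n)$.

## 3 Properties of Optimal Solutions

Along any path, define

$$p_i=-\theta_i'(u_i),\qquad m_i=p_i-\phi_i'(x_i).$$

Differentiating (2) with respect to the departure times shows that a feasible point solves $Q(k,n)$ if and only if

$$m_n=0,\qquad m_i\le p_{i+1}\ \text{ with equality if } x_i>a_{i+1}\quad(k\le i<n). \tag{3}$$

The corresponding conditions for $\mathbf P$ go back to [2]. We include a short proof of their sufficiency.

**Lemma 1** In the monotone class, a sample path is the unique optimal one if, for every $i$,

$$m_i=0\ \text{ if } x_i<a_{i+1},\qquad 0\le m_i\le p_{i+1}\ \text{ if } x_i=a_{i+1},\qquad m_i=p_{i+1}\ \text{ if } x_i>a_{i+1}. \tag{4}$$

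Proof : Let $x'$ be another sample path, with cost $J'$. Bound each cost term by its tangent and use $m_N=0$. Strict convexity gives

$$J'-J>\sum_{i<N}\Big\{p_{i+1}\big[\max(x_i',a_{i+1})-\max(x_i,a_{i+1})\big]-m_i(x_i'-x_i)\Big\}.$$

By Assumption 2, $p_{i+1}>0$. By (4), $m_i/p_{i+1}$ is a subgradient of $\max(\cdot,a_{i+1})$ at $x_i$. Hence every summand is nonnegative. ■

The next two lemmas do not need monotonicity.

**Lemma 2** In the general class, the minimal cost of $\mathbf P$ is $E(N)$, where

$$E(0)=0,\qquad E(n)=\min_{1\le k\le n}\{E(k-1)+W(k,n)\}. \tag{5}$$

Moreover, for $k<k'\le n'<n$,

$$W(k,n)+W(k',n')\le W(k,n')+W(k',n). \tag{6}$$

Proof : Each busy period of a sample path is feasible for its problem $\bar Q$. Conversely, for any partition of the jobs into intervals, feasible points of the problems $\bar Q$ join to form a sample path. This proves (5).

Let $x'$ solve $\bar Q(k,n')$ and let $x''$ solve $\bar Q(k',n)$, with the convention $x''_{k'-1}=a_{k'}$. Then $x'_{k'-1}\ge x''_{k'-1}$ and $x'_{n'}\le a_{n'+1}\le x''_{n'}$. On the indices $k'-1,\dots,n'$, define an *upper path* $\max(x',x'')$ and a *lower path* $\min(x',x'')$. Extend the upper path by $x'$ on the left and by $x''$ on the right.

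The two new paths have the same total departure cost as the old ones. For each common job, the two new service times lie between the old ones and have the same sum. They are therefore positive, and by convexity the total quality cost does not increase. The upper path is feasible for $\bar Q(k,n)$ and the lower path for $\bar Q(k',n')$, which proves (6). ■

We will use an elementary interpolation fact. Prescribed values and slopes at the two ends of an interval are matched by a continuously differentiable, strictly convex function whenever the secant slope is greater than the left slope and less than the right slope.

**Lemma 3** Consider an algorithm for either class and an instance of that class. Let $x^*$ be any optimal sample path, and let $x_n^*<a_{n+1}$. Then some call with right end $n$ returns $x_n^*$ as the departure time of $C_n$.

Proof : Suppose not. Calls with a larger right end have $x_n\ge a_{n+1}$, so no call returns $x_n^*$ for $C_n$. Choose a closed interval around $x_n^*$ containing no returned departure time of $C_n$. Make it also exclude the departure time of $C_n$ in the output, unless that time equals $x_n^*$.

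By interpolation on each half of this interval, change $\phi_n$ inside it so that $\phi_n(x_n^*)$ is preserved and $\phi_n'(x_n^*)$ changes slightly. The new instance belongs to the same class. Every returned solution remains a local minimizer of its convex subproblem, so all answers are unchanged. The output and its cost are therefore unchanged.

The cost of $x^*$ is unchanged as well. However, $\theta_n'(u_n^*)+\phi_n'(x_n^*)$ was zero and is now nonzero. Since $x_n^*<a_{n+1}$, a small change of $u_n^*$ lowers the cost without affecting another job. Thus the output is not optimal for the new instance, a contradiction. ■

## 4 A Two-Pass Algorithm

In this section and the next, we consider the monotone class. By (3), the solution of $Q(1,N)$ can violate (4) only by having $m_i<0$ at a job with $x_i=a_{i+1}$. We show that these are exactly the jobs followed by idle time on the optimal sample path, and that each violation can be repaired separately. The algorithm is given in Table 2.

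Table 2: Two-Pass Algorithm

> **Step 1** : Solve $Q(1,N)$, obtaining $\hat u,\hat x,\hat p,\hat m$.
>
> **Step 2** : Cut the jobs into segments after each $C_i$ with $\hat x_i=a_{i+1}$.
>
> **Step 3** : On each segment $C_k,\dots,C_n$ with $\hat m_n<0$, replace the controls by the solution of $Q(k,n)$. Keep all other controls.

**Theorem 1** In the monotone class, the Two-Pass Algorithm returns the optimal control. It makes exactly $M$ calls, of total dimension at most $2N-1$.

Proof : Consider a replaced segment, and let $u,x,p,m$ refer to $Q(k,n)$. For $k\le i<n$ we have $\hat x_i>a_{i+1}$, and hence $\hat m_i=\hat p_{i+1}>0$. Both paths start the segment at $a_k$.

Suppose that $u_k\ge\hat u_k$. If $u_i\ge\hat u_i$ and $x_i\ge\hat x_i$, then $m_i\le\hat m_i$. For $i<n$ we also have $x_i>a_{i+1}$, so $p_{i+1}=m_i\le\hat p_{i+1}$, and the two inequalities pass to $i+1$. Induction gives $m_n\le\hat m_n<0$, contrary to (3).

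Thus $u_k<\hat u_k$. If $u_i<\hat u_i$ and $x_i<\hat x_i$ with $i<n$, then

$$p_{i+1}\ge m_i>\hat m_i=\hat p_{i+1}>0,$$

and these inequalities also pass to $i+1$. Consequently $p_k>\hat p_k$, $m_i>0$ for $k\le i<n$, and $x_n<\hat x_n=a_{n+1}$.

The segments therefore join to form a sample path. Together with (3), the inequalities just proved give (4) on every replaced segment. Within a retained segment, and at $C_N$, (4) follows from (3). At the last job $C_n$, $n<N$, of a retained segment, we have $0\le\hat m_n\le\hat p_{n+1}$. Replacing the next segment only increases $p_{n+1}$, so (4) holds there too. By Lemma 1, the path is optimal.

Idle time follows exactly the replaced segments, so there are $M-1$ of them. They are disjoint and exclude $C_N$, so their dimensions sum to at most $N-1$. ■

**Remark 1** The calls in Step 3 are independent and can be made in parallel.

### 4.1 Numerical Example

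Take the first example of [4], with $\theta_i(u)=1/u$, $\phi_i(x)=x^2$ and arrivals $\{0.2,0.6,0.9,1.8,2.1\}$. Step 1 gives $\hat x\approx(0.62,1.11,1.80,2.13,2.57)$. The only cut is after $C_3$, where $\hat m_3\approx-1.5$. Solving $Q(1,3)$ completes the solution, with two calls instead of five.

## 5 Lower Bounds for Decreasing Quality Costs

In the following instances, an initial delay passes from job to job until one job can absorb it cheaply. That job is recognized only when it actually starts late.

**Lemma 4** For each $N$, there are monotone instances $A,A_1,\dots,A_N$ with common arrival times such that:

1) The optimal path of $A$ is one busy period. That of $A_L$ has the busy period $C_1,\dots,C_L$, followed by $N-L$ busy periods of one job each.

2) $A$ and $A_L$ give the same answer to every call other than $(1,n)$ with $n\ge L$.

3) Every algorithm for the monotone class calls $(1,N)$ on $A$ and $(1,L)$ on $A_L$.

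Proof : Let $a_1=3/2$, $a_i=i$ for $2\le i\le N$, $\phi_i(x)=x^2$ and $\varepsilon=1/(8N)$. Choose a positive, continuous, strictly decreasing function $\pi$, proportional to $u^{-2}$ near $0$ and near $\infty$, with

$$\pi(1-\varepsilon)=1,\qquad \pi(1-2\varepsilon)=2N(N+2).$$

In $A$, every job has $\theta_i(u)=\int_u^\infty\pi$. Define $\tau_n$ by $\pi(\tau_n)=2(n+\tau_n)$, so that $3/4<\tau_n<1$.

In $A_L$, replace $\pi$ for $C_L$ alone by another positive, continuous, strictly decreasing function $\tilde\pi$, proportional to $u^{-2}$ near $0$. We require $\tilde\pi=\pi$ on $[\tau_L,\infty)$ and $\tilde\pi(1/2)<2(L+1)$. This is possible because $\pi(\tau_L)<2(L+1)$.

For $k\ge2$, the controls $u_k=\dots=u_{n-1}=1$, $u_n=\tau_n$ satisfy (3) in all these instances, since $x_i=a_{i+1}$ and $m_i<0$ for $i<n$. They give $x_n=n+\tau_n<n+1$, so they solve both $Q(k,n)$ and $\bar Q(k,n)$. Calls $(1,n)$ with $n<L$ do not involve $C_L$. This proves 2).

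In $A$, minimize the cost of $Q(1,N)$ without the constraints $x_i\ge a_{i+1}$. Then $p_i=2\sum_{j\ge i}x_j>1$, so $u_i<1-\varepsilon$ and $x_i<N+2$ for all $i$. It follows that $p_i<2N(N+2)$, so $u_i>1-2\varepsilon$ and $x_i>i+5/4$. The omitted constraints hold strictly, and the path is optimal by Lemma 1. In particular, $x_N^*>N+\tau_N$.

In $A_L$, treat $Q(1,L)$ in the same way. Again $u_i<1-\varepsilon$ for $i<L$, so $C_L$ starts at a time $s\le L+1/2$. If $x_L\ge L+1$, then $u_L\ge1/2$ and $2x_L=\tilde\pi(u_L)<2(L+1)$, a contradiction. Hence $x_L<L+1$. As before, $x_i>i+5/4$ for $i<L$, so $s>L$. Appending the controls $\tau_{L+1},\dots,\tau_N$ gives a path satisfying (4). This proves 1).

Finally, $\tilde\pi(u_L)=2(s+u_L)$ and $s>L$ imply $u_L<\tau_L$. Thus $x_L^*=\tilde\pi(u_L)/2>L+\tau_L$. No call with $k\ge2$ returns this departure time, or the time $x_N^*$ of $A$. Lemma 3 now gives 3). ■

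**Theorem 2** Every algorithm for the monotone class makes at least $M$ calls on every instance, and has total dimension at least $2N-1$ on some instance with $N$ jobs. On $A$, where $M=1$, every forward algorithm for this class makes all the calls $(1,1),\dots,(1,N)$.

Proof : The first claim follows from Lemma 3, applied to the last job of each busy period.

The second is trivial for $N=1$. For $N\ge2$, the runs on $A$ and $A_{N-1}$ agree until one of the calls $(1,N-1)$, $(1,N)$ is made. If it is the former, the run on $A$ must also make the latter. If it is the latter, the run on $A_{N-1}$ must also make the former.

Lastly, suppose that a forward algorithm omits $(1,L)$ on $A$. Its run on $A_L$ is the same until it stops or makes a call with right end greater than $L$. It therefore omits $(1,L)$ on $A_L$, contrary to Lemma 4. ■

When the work needed for a subproblem grows faster than its dimension, solving $Q(1,N)$ may be wasteful. Let a call of dimension $\ell$ be charged $f(\ell)$. If the busy periods were known and had $L_1,\dots,L_M$ jobs, one call for each would cost $F^*=\sum_j f(L_j)$.

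**Theorem 3** In the monotone class, for every positive nondecreasing $f$, there is an algorithm with total charge at most $5F^*$. If $f(\ell)=\ell^\kappa$ with $\kappa>1$, no algorithm guarantees $cF^*$ for all $N$ with a constant $c<5$.

Proof : (*Upper bound*) Let $C_k$ start a busy period of $L$ jobs. By the proof of Theorem 1, solving $Q(k,n)$ reveals the busy periods of the instance consisting of $C_k,\dots,C_n$ alone. It also shows whether $x_n^*(k,n)<a_{n+1}$. By (F), we learn whether $L\le n-k+1$, and if so we learn $L$.

For $j=0,1,\dots$, make the longest call starting at $k$ whose charge is at most $2^jf(1)$. Stop when $L$ is known. At that stage $2^jf(1)<2f(L)$, so these calls cost less than $4f(L)$ in total. Solve $Q(k,k+L-1)$ and continue with the next busy period.

(*Lower bound*) Suppose that $c<5$ is guaranteed. In the run on $A$, consider the calls $(1,n)$. Let $n_1<n_2<\dots$ be the successive record values of $n$, the last of which is $N$. Put $S_j=\sum_{i\le j}n_i^\kappa$, and let $n_{j(L)}$ be the first record that is at least $L$.

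By Lemma 4, the charge on $A_L$ is at least $S_{j(L)}$, and at least $S_{j(L)}+L^\kappa$ if $L$ is not a record. On this instance $F^*=L^\kappa+N-L$. Fix $q\in(1/\kappa,1)$. As $N\to\infty$, uniformly for $N^q\le L\le N$,

$$S_{j(L)}\le(c+o(1))L^\kappa,\qquad S_{j(L)}\le(c-1+o(1))L^\kappa\ \text{ if $L$ is not a record}. \tag{7}$$

For large $N$, the first inequality gives $n_{j(L)}\le5L$. Thus the number of records in $[N^q,N/2]$ tends to infinity. It also shows that five consecutive integers in $[N^q,N]$ cannot all be records.

Each record $n_j\in[N^q,N/2]$ is therefore followed by a non-record $L\le n_j+4$. The second inequality in (7) gives $S_{j+1}\le c'n_j^\kappa=c'(S_j-S_{j-1})$ for a constant $c'<4$. We finish as in online bidding [8]. In this range the ratios $t_j=S_{j+1}/S_j$ lie in $(1,c']$, and consecutive ones satisfy

$$t_j\le c'(1-1/t_{j-1})\le(c'/4)\,t_{j-1}.$$

Their number is thus bounded independently of $N$, a contradiction. ■

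**Remark 2** On $A$, both forward algorithms of [4] are charged $\sum_{\ell\le N}\ell^\kappa\ge NF^*/(\kappa+1)$.

## 6 Quality Costs without Monotonicity

We now use only Assumption 1. Direct evaluation of (5) is a forward algorithm that makes all $N(N+1)/2$ calls, with total dimension $N(N+1)(N+2)/6$. We first show that other orders do much better.

**Theorem 4** For the general class, there is an algorithm that makes $O(N\alpha(N))$ calls. There is also an algorithm that makes $O(N\log N)$ calls of total dimension $O(N^2)$.

Proof : Put $w(i,j)=W(i+1,j)$. By (6),

$$w(i,j)+w(i',j')\le w(i,j')+w(i',j)\qquad(i<i'<j'<j). \tag{8}$$

Klawe and Kleitman [11] show that, under (8), the recursion $E(j)=\min_{i<j}\{E(i)+w(i,j)\}$ can be solved with $O(N\alpha(N))$ evaluations of $w$. This gives the first algorithm.

For the second, bisect the index range and solve the left half recursively. For each $j$ in the right half, minimize $E(i)+w(i,j)$ over $i$ in the left half. Then solve the right half recursively, retaining these minima as candidates. The algorithm of [10] finds all column minima of a rectangular matrix satisfying (8) from a number of entries linear in its number of rows and columns. A range of $s$ indices thus needs $O(s)$ calls of dimension at most $s$, apart from its recursive calls. Summation gives both bounds. In either algorithm, the minimizing partition supplies the controls. ■

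Our hard instances add a large charge for machine time, which acts as a reward for ending a busy period. Let $g_i:(-1,\infty)\to[0,\infty)$ be continuously differentiable and strictly convex, with $g_i(v)\to\infty$ as $v\to-1$. For $b_i>0$ and $K>0$, set

$$a_i=i,\qquad\theta_i(1+v)=g_i(v)+Kv,\qquad \phi_i(i+1+y)=\frac{y^2}{K}+\frac{K^2\min(y,0)^2}{4b_i}. \tag{9}$$

These costs satisfy Assumption 1. In $Q(k,n)$, write $v_i=u_i-1$ and $y_i=v_k+\dots+v_i=x_i-i-1$. Define the *limit problem*

$$G(k,n)=\min\Big\{\sum_{i=k}^n g_i(v_i)\ :\ y_i\ge0\ \ (k\le i<n),\ \ y_n=0\Big\}. \tag{10}$$

**Lemma 5** Let $K\to\infty$ in (9). The solution $v$ of $Q(k,n)$ converges to that of (10), eventually $x_n^*(k,n)<n+1$, and $W(k,n)\to G(k,n)-b_n$. These statements hold uniformly for $b$ in a compact subset of $(0,\infty)^N$.

Proof : The cost of $Q(k,n)$ is

$$\sum_i g_i(v_i)+\frac1K\sum_i y_i^2+\psi(Ky_n),\qquad \psi(t)=t+\frac{\min(t,0)^2}{4b_n}.$$

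The function $\psi$ has minimum $-b_n$ at $t=-2b_n$. It is nonnegative for $t\ge0$ and tends to infinity with $|t|$.

Take any sequence with $K\to\infty$ and $b$ converging in the compact set. Subtracting $2b_n/K$ from the last coordinate of the solution of (10) gives a feasible point of cost $G(k,n)-b_n+o(1)$. At the minimizers, $Ky_n$ and all $g_i(v_i)$ are therefore bounded. Hence $y_n\to0$ and $v$ stays in a compact subset of its domain. Every limit point is feasible for (10) and has cost at most $G(k,n)$, so it is the unique solution of (10).

It follows that $\psi(Ky_n)+b_n\to0$, so eventually $y_n<0$. Then $Q(k,n)$ and $\bar Q(k,n)$ have the same solution, and the limit of $W(k,n)$ follows. ■

From now on, let

$$h_i=(64N)^{-i},\qquad g_i(v)=(v-h_i)^2+\omega(v), \tag{11}$$

where $\omega\ge0$ is convex and continuously differentiable, vanishes for $v\ge-1/2$, and tends to infinity at $-1$. Call $z_i=h_i-v_i$ the *compression* of $C_i$.

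In (10), the compressions sum to $h_k+\dots+h_n$. The optimal choice makes each equal to the mean $\bar h(k,n)$ of $h_k,\dots,h_n$. This choice is feasible because the $h_i$ decrease. Thus

$$G(k,n)=(n-k+1)\,\bar h(k,n)^2\ge h_k^2/N,\qquad h_k/N\le\bar h(k,n)\le h_k. \tag{12}$$

**Theorem 5** For each $N$, there is an instance on which every forward algorithm for the general class makes all $N(N+1)/2$ calls.

Proof : Let $B$ be the instance (9), (11) with $b_i=(1-\frac1{2N})h_i^2$. For each $k\le n$ we construct a variant $B_{k,n}$ on which the call $(k,n)$ is necessary. There are finitely many variants, so one sufficiently large $K$ serves for all.

(*Construction*) Put

$$z_-=2h_{k+1},\qquad z_+=32h_k,\qquad H=h_k+\dots+h_n,\qquad \gamma=h_k^2/(8N).$$

Then $z_-<h_k\le H\le2h_k<z_+\le1/2$. On $[z_-,z_+]$, the function $g_n$ equals $z^2$ in terms of the compression $z$. Its tangent at $z_-$ has value less than $2z_-H\le\gamma$ at $H$. Its tangent at $z_+$ is negative at $H$. Also $\gamma<H^2$. By interpolation, we can change $g_n$ within $(z_-,z_+)$ so that its value at $z=H$ is $\gamma$. It remains nonnegative, continuously differentiable and strictly convex.

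In $B_{k,n}$, make this change, and give all jobs after $C_n$ the costs $1/u$ and $x^2$.

(*The other answers*) Calls with right end less than $n$ are unaffected. By (12), $\bar h(j,n)<z_-$ for $j>k$, and $\bar h(j,n)\ge64h_k>z_+$ for $j<k$. For $j\ne k$ and large $K$, the solution of $Q(j,n)$ in $B$ therefore compresses $C_n$ by an amount outside $[z_-,z_+]$. It remains a local, and hence global, minimizer in $B_{k,n}$. The same is true of the limit problem. So $B$ and $B_{k,n}$ answer alike all calls with right end at most $n$, except $(k,n)$.

(*The exceptional answer*) Assigning the whole compression $H$ to $C_n$ is feasible in (10). The new limit value $\tilde G(k,n)$ is thus at most $\gamma$. Its solution has $z_n<z_+$, since $z_+^2>\gamma$. It also has $z_n>z_-$. Otherwise the other compressions would sum to at least $h_k/2$. This is impossible if $k=n$, and costs at least $h_k^2/(4N)>\gamma$ if $k<n$.

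For large $K$, the service time of $C_n$ in $Q(k,n)$ therefore differs from that in every other $Q(j,n)$. The equation $m_n=0$ determines $u_n$ from $x_n$, so the departure times differ as well.

(*The optimal path*) First consider $C_1,\dots,C_n$ alone. By Lemma 5, every subproblem solution among these jobs ends before the next arrival. Their optimal path is thus obtained by minimizing the sum of $W$ over partitions. We compare partitions in the limit $K\to\infty$, omitting the common term $-b_n$. By (12), the parts have the following costs:

- A single job $C_j$ with $j<n$ costs $h_j^2/(2N)$.
- The part $[k,n]$ costs at most $\gamma$.
- Any other part starting at $j$ costs at least $h_j^2/N-h_{j+1}^2\ge3h_j^2/(4N)$.

All these costs are nonnegative. Consider the partition into the single jobs $C_1,\dots,C_{k-1}$ and the part $[k,n]$. Let another partition first differ from it in a part starting at $j$. If $j<k$, that part alone costs at least $3h_j^2/(4N)$, whereas all our remaining parts cost at most $\sum_{i\ge j}h_i^2/(2N)<3h_j^2/(4N)$. If $j=k$, that part costs at least $h_k^2/(2N)>\gamma$. Our partition is therefore strictly best in the limit, and hence for large $K$.

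The jobs after $C_n$ have decreasing quality costs. They cannot benefit from a late start, since moving the start of $C_{n+1}$ back to $a_{n+1}$, with departures fixed, does not raise their cost. Appending their own optimal path thus gives an optimal path of $B_{k,n}$ with the busy period $C_k,\dots,C_n$.

(*Conclusion*) By Lemma 3, every algorithm calls $(k,n)$ on $B_{k,n}$. Suppose that a forward algorithm omits this call on $B$. It behaves identically on $B_{k,n}$ until it stops or makes a call with right end greater than $n$. It then omits $(k,n)$ on $B_{k,n}$ too, a contradiction. ■

A different choice of the $b_i$ gives a lower bound for calls in any order, and shows how far uniqueness can fail. Define

$$R(1)=1,\qquad R(N)=1+\max_{1\le j<N}R(j)R(N-j).$$

This sequence grows exponentially, since $R(N)\ge2R(N-2)$.

**Theorem 6** For each $N$, there is an instance on which every algorithm for the general class makes at least $2N-1$ calls, of total dimension at least $N(N+1)/2+N-1$. The largest number of optimal controls of an $N$-job instance in this class is exactly $R(N)$.

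Proof : A *split tree* is a family of $2N-1$ intervals obtained by repeatedly dividing $[1,N]$ in two until single jobs remain. Two intervals *cross* if they intersect and neither contains the other. By induction, the largest number of partitions of $[1,N]$ into members of one split tree is $R(N)$.

(*Construction*) Fix a split tree and use (9), (11) with $b_N=1$. Each $i<N$ is the point at which exactly one member $[k,n]$ is divided into $[k,i]$ and $[i+1,n]$. Put

$$b_i^\circ=G(k,i)+G(i+1,n)-G(k,n).$$

This is positive by (12), because $\bar h(k,i)\ne\bar h(i+1,n)$. On the box $\prod_{i<N}[b_i^\circ/2,2b_i^\circ]$, consider the map with components

$$b_i+W(k,i)+W(i+1,n)-W(k,n).$$

It is continuous, since each $W(k,n)$ depends on $b$ only through $1/b_n$ and is a finite concave function of it. By Lemma 5, the map converges uniformly to $b^\circ$ as $K\to\infty$. For large $K$ it maps the box into itself, so it has a fixed point by Brouwer's theorem. At that point,

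$$r(I)=W(I)-\sum_{i\in I}W(i,i)$$

vanishes on every member $I$ of the tree.

We claim that $r(I)\ge0$ for every interval $I$, by induction on the number of members it crosses. An interval crossing none equals the smallest member containing it. If $I$ crosses a member $T$, then (6) gives

$$r(I)=r(I)+r(T)\ge r(I\cup T)+r(I\cap T).$$

Because members are nested or disjoint, each member crossing $I\cup T$ or $I\cap T$ also crosses $I$. The member $T$ crosses neither. The induction hypothesis therefore applies to both terms, proving the claim.

By (5), every partition into members of the tree is optimal. By Lemma 5, its parts are exactly the busy periods of the resulting path, so different partitions give different controls. A suitable tree gives at least $R(N)$ optimal controls.

(*Necessary calls*) For fixed $n$, the means $\bar h(k,n)$ are distinct. By Lemma 5 and $m_n=0$, the times $x_n^*(k,n)$ are distinct for large $K$. Each member of the tree is a busy period of some optimal path, so by Lemma 3 each must be called. The tree consisting of all intervals $[1,n]$ and all single jobs gives the stated bounds.

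(*At most $R(N)$ optimal controls*) Take any instance in the general class. Cut each optimal path after every job with $x_i\le a_{i+1}$, and call the pieces *blocks*. A block $[k,n]$ solves $\bar Q(k,n)$ and satisfies $E(n)=E(k-1)+W(k,n)$. In particular, an optimal path is determined by its partition into blocks.

Suppose that blocks $[k,n']$ and $[k',n]$ of two optimal paths cross, with $k<k'\le n'<n$. Then (5) gives

$$W(k,n')+W(k',n)\le W(k,n)+W(k',n').$$

Hence the upper path in the proof of Lemma 2 solves $\bar Q(k,n)$. This path and $x'$ have the same $u_k$. Both satisfy $x_i>a_{i+1}$, and so $p_{i+1}=m_i$, for $k\le i<n'$. That recursion forces them to agree through $C_{n'}$. But there the upper path has departure time $x''_{n'}>a_{n'+1}\ge x'_{n'}$, a contradiction.

The blocks of all optimal paths are therefore nested or disjoint. They belong to one split tree, and so give at most $R(N)$ partitions. ■

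**Remark 3** The lower bounds concern exact solutions obtained through calls. They do not cover methods that evaluate the costs at freely chosen points, and the instances of this section use widely separated scales. The count $R(N)$ is a property of $\mathbf P$ itself and does not depend on the model of computation.

## 7 Conclusions

This paper has established limits on deterministic decomposition algorithms for a single-stage hybrid system. With decreasing quality costs, the algorithms of [4] are worst-case optimal among forward algorithms in both number and total dimension of subproblems. Allowing a second pass reduces these to $M$ and at most $2N-1$, and neither bound can be improved. Without monotonicity, forward algorithms can be forced to solve every subproblem. In the worst case, the forward order and the loss of monotonicity each multiply the optimal total dimension by a factor of order $N$.

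One entry of Table 1 is not tight. We do not know whether $O(N)$ calls suffice for the general class. It is also open how these bounds change when only an approximately optimal control is required.
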